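# Depth requires drift in averaged trace learning with linear resonant neurons

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how deep a hierarchy can be maintained by the averaged trace-learning equation of Galtier and Wainrib. The network is linear, the weights are symmetric, the input is periodic and the noise is isotropic. Layers are the population modes successively reached from the input. We prove that an equilibrium has at most one hidden layer, whatever the input and the network size, and we find the exact parameter threshold for that layer to exist. Deeper hierarchies exist only with moving weights. Let $l$ be the leak, $\beta$ the rate of the synaptic trace and $Q=\sqrt{l/\beta}$. Without noise and with one stimulated neuron, the least connectivity norm that sustains $m$ layers is $(1+o(1))\,m\sqrt{\beta l}$ for $1\ll m\ll Q$. The lower bound covers all inputs and trajectories, and it is attained asymptotically by weights that rotate rigidly under a pure tone. At twice this strength, a suitable tone recruits $m$ layers from almost every initial condition within the norm bound. As a consequence, the order $Q^{-3}$ in the convergence condition of Galtier and Wainrib cannot be improved.

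**Keywords** slow-fast systems · Hebbian learning · resonance · hierarchy · representational drift

## 1 Introduction

Most neurons receive no sensory input. A theory of unsupervised learning should therefore explain how they become connected to the few that do, and how far from the input this process can spread.

Galtier and Wainrib [1] reduced several noisy linear learning networks to deterministic equations for the connectivity. They gave smallness conditions for convergence and expanded the resulting equilibrium. They also noticed that, with uncorrelated noise, unstimulated neurons are disconnected at the first order of this expansion. They suggested correlated noise or a different homeostatic term as ways to obtain a hierarchy. Here we ask how much hierarchy their trace-learning model can produce without either change.

Earlier convergence results for symmetric Hebbian learning use an energy function, available for constant [2] or quasi-static [3] inputs. Resonance has been used to imprint oscillatory patterns [4]. Plasticity is also known to reshape the dynamics of large random networks [5, 6], and mixing Hebbian with anti-Hebbian synapses gives non-gradient learning [7]. Drift of representations at constant function has been obtained from noisy updates [8, 9] and from spike-timing-dependent rules [10]. The drift studied below is deterministic and arises from a symmetric rule. To our knowledge, neither its necessity for depth nor a bound on depth has been established before.

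Our results are the following.

1. Every equilibrium has at most one hidden layer (Theorem 3.1).
2. Along any trajectory of norm at most $R\ll l$, without noise and for $Q\gg1$, each input dimension sustains at most about $R/\sqrt{\beta l}$ hidden dimensions (Theorem 3.2, which also covers noise).
3. The constant is asymptotically sharp for one stimulated neuron and no noise (Theorem 4.1 and Corollary 4.2).
4. For small $\beta$, any chain with admissible spectrum can be approximately stored as a stable rotation of the weights (Theorem 4.3).
5. A single tone can create a deep, permanently drifting hierarchy from almost every initial condition in an invariant set (Theorem 4.4). This shows that the convergence condition of [1] cannot be relaxed in order of magnitude (Corollary 4.5).

All statements concern the averaged equation. We take only its formula from [1].

Section 2 introduces the model and defines layers. Section 3 gives the limits on hierarchy, Section 4 the constructions, and Section 5 discusses them. Proofs are in the appendices.

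## 2 The averaged model and its layers

### 2.1 Trace learning with damped oscillators

In Section 3.3 of [1], neurons, synapses and the learning rule all filter the activity by $\beta e^{-\beta t}$. For a frozen symmetric connectivity $W<l$, the mean filtered activity $z$ is the periodic solution of

$$\beta^{-1}z''+z'+(l-W)z=u .$$

The input $u\ne0$ is continuous and periodic, and the time-scale ratio $\mu$ of [1] is absorbed into it. The averaged learning equation is

$$\dot W=-g(W)+C(W),\qquad g(w)=\kappa w-\frac{\sigma^2}{2(l-w)},\tag{1}$$

where $C(W)$ is the time average of $zz^{\mathsf T}$, $\kappa>0$ is the weight decay and $\sigma\geq 0$ the noise level. If $u=\sum_j u_je^{i\omega_jt}$, then

$$C(W)=\sum_j z_jz_j^*,\qquad z_j=(\zeta_j-W)^{-1}u_j,\qquad \zeta_j=l-\frac{\omega_j^2}{\beta}+i\omega_j .\tag{2}$$

The number $Q=\sqrt{l/\beta}$ is the quality factor of an isolated neuron. Plain Hebbian learning is the case $\beta=\infty$, which we allow only in Theorem 3.1.

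We assume $2\sigma^2<\kappa l^2$. Then $g$ has the factorization

$$g(w)=\kappa\,\frac{(w-w_-)(w_+-w)}{l-w},\qquad w_-+w_+=l,\quad w_-w_+=\frac{\sigma^2}{2\kappa},\tag{3}$$

with $0\le w_-<w_+\le l$. Without noise, $w_-=0$ and $w_+=l$. For $R\in(w_-,w_+)$ we write

$$E_R=\{W=W^{\mathsf T}\in\mathbb R^{n\times n}:0\le W\le R\},\qquad \theta=\frac{w_+-R}{l-R}.$$

### 2.2 Layers

Let $U$ be the span of the values of $u$, and $d=\dim U$. We call $U^\perp$ the hidden space.

**Definition 2.1** Let $\mathcal K(W)$ be the smallest $W$-invariant subspace containing $U$. The *depth* of $W$ is the least $m$ such that $\mathcal K(W)=U+WU+\dots+W^mU$. The number of *recruited dimensions* is $N(W)=\dim\mathcal K(W)-d$.

Orthogonalizing these successive sums makes $W$ block tridiagonal on $\mathcal K(W)$, with one block per layer. When $d=1$ the layers form a chain, and the depth equals $N(W)$.

**Lemma 2.1** *Along a solution of (1), $\mathcal K(W)$ is constant, and the restriction $Y$ of $W$ to $\mathcal K(W)^\perp$ satisfies $\dot Y=-g(Y)$. If the solution stays in $E_R$, its limit set is compact, invariant and contained in $\{w_-\le W\le R\}$.*

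*Proof* See Appendix A.1. □

A layer can thus disappear only as $t\to\infty$, which motivates the next definition.

**Definition 2.2** A solution in $E_R$ *sustains $m$ dimensions* if $N\ge m$ at every point of its limit set.

## 3 Limits on hierarchy

### 3.1 Equilibrium connectivity

**Theorem 3.1** *Let $\beta\in(0,\infty]$, and let $W<l$ be a symmetric equilibrium of (1), for any input and any $n$.*

1. *The depth of $W$ is at most one. In particular, $N(W)\le d$.*
2. *If $l\le\beta+\sigma\sqrt{2/\kappa}$, the depth is zero.*

*Conversely, if $l>\beta+\sigma\sqrt{2/\kappa}$, some sinusoidal input to one of two neurons admits an equilibrium of depth one.*

*Proof* See Appendix A.2. □

At equilibrium, an unstimulated neuron therefore carries no signal unless it has a direct synapse from a stimulated one. For plain Hebbian learning with isotropic noise, the disconnection noticed in [1] is exact at every input strength.

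The mechanism is an identity that holds along all solutions. For $f\perp U+WU$,

$$2\big\langle (f\cdot z')^2\big\rangle=f^{\mathsf T}W(\dot WW-W\dot W)f ,\tag{4}$$

where the brackets denote the average over a period. Deep layers can oscillate only while the eigenvectors of $W$ turn.

### 3.2 Moving connectivity

**Theorem 3.2** *Let $R\in(w_-,w_+)$ and suppose that $c:=\sqrt{\beta(l-R)}-\beta$ is positive. For any input and any $n$, a solution that stays in $E_R$ and sustains $m$ dimensions satisfies*

$$m\le\frac{d\,(R-w_-)}{\theta\,c}.$$

*Proof* See Appendix A.3. □

The amplitude and the spectrum of the input do not enter this bound. Without noise, $\theta=1$.

## 4 Networks with one stimulated neuron

In this section $U=\mathbb Re$, where $e$ is the first basis vector. A *rotating wave* is a non-constant solution

$$W(t)=e^{t\Omega}W_*e^{-t\Omega},\qquad \Omega^{\mathsf T}=-\Omega,\quad \Omega e=0 .$$

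Along it, the spectrum, the depth and the response of the stimulated neuron are constant, while the hidden weights keep changing.

### 4.1 Rotating waves of asymptotically optimal depth

*Example 4.1* Take $l=10$, $\beta=1/9$, $\kappa=1$, $\sigma=0$ and $u=\sqrt{5440/13}\,\cos(t)\,e$. Then $\zeta=1+i$, and substitution in (1) shows that

$$W_*=\begin{pmatrix}13/2&\sqrt{2/13}&\sqrt{5/52}\\ \sqrt{2/13}&1&0\\ \sqrt{5/52}&0&1/2\end{pmatrix},\qquad \Omega=\sqrt{\tfrac85}\begin{pmatrix}0&0&0\\0&0&-1\\0&1&0\end{pmatrix}$$

define a rotating wave of depth two.

**Theorem 4.1** *Let $\sigma=0$, $m\ge3$, $n\ge m+1$ and $Q\ge m+7\sqrt m$. Some sinusoidal input admits a rotating wave of depth $m$ with*

$$0\le W(t)<(m+7\sqrt m)\sqrt{\beta l}.$$

*Proof* See Appendix B.1. □

For $\sigma=0$, let $R_m$ be the infimum of the values $R$ for which some solution in $E_R$ sustains $m$ dimensions. The infimum runs over all network sizes and all periodic inputs to one neuron.

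**Corollary 4.2** *For $m\ge3$ and $Q\ge m+7\sqrt m$,*

$$1-\frac{m+7\sqrt m+1}{Q}\le\frac{R_m}{m\sqrt{\beta l}}\le1+\frac7{\sqrt m}.$$

*Proof* The upper bound is Theorem 4.1. Theorem 3.2 gives $R\ge mc$, which is trivially true if $c\le0$. For $R\le(m+7\sqrt m)\sqrt{\beta l}$, we have

$$\frac{c}{\sqrt{\beta l}}=\sqrt{1-\frac Rl}-\frac1Q\ge1-\frac{m+7\sqrt m+1}{Q}.\qquad\square$$

### 4.2 Stable rotation

With several tones, the rotation can be made stable and the chain can be prescribed.

**Theorem 4.3** *Fix $l,\kappa,\sigma$, $n\ge3$ and $\varepsilon>0$. Let $W_0$ be symmetric, of depth $n-1$, with spectrum in $(w_-,w_+)$. For all small enough $\beta$, there are a periodic input of amplitude $O(\sqrt\beta)$ and a matrix $W_*$ with $\|W_*-W_0\|<\varepsilon$ such that*

$$\{OW_*O^{\mathsf T}:O\text{ orthogonal},\ Oe=e\}$$

*is an asymptotically stable set made of rotating waves of depth $n-1$.*

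*Proof* See Appendix B.2. □

### 4.3 Spontaneous recruitment

The hierarchy need not be prepared in advance. Set $\eta=\sqrt{\beta l}$.

**Theorem 4.4** *Let $1\le m\le n-1$, and let $R\in(w_-,w_+)$ satisfy $g(R)\ge2m\kappa\eta$. Take $u=\sqrt2\,\alpha\cos(\omega t)\,e$, where*

$$\lambda=w_-+\eta,\qquad \omega^2=\beta(l-\lambda),\qquad \alpha^2=g(R)\big((R-\lambda)^2+\omega^2\big).$$

*Then $E_R$ is forward invariant, and every solution starting in $E_R$ with $N(W(0))\ge m$ sustains $m$ dimensions. If $m\ge2$, there is $\delta>0$ such that all these solutions satisfy $\liminf_{t\to\infty}\|\dot W(t)\|\ge\delta$.*

*Proof* See Appendix B.3. □

The excluded initial conditions are the zeros of a nonzero Gram determinant, so they have measure zero. For $\sigma=0$, the hypothesis reads $2m\sqrt{\beta l}\le R<l$.

We now compare with [1]. Writing $u_m=\sup_t|u(t)|$, Assumption 3.1 there is

$$\frac{\sigma^2l}{2p(1-p)}+\frac{u_m^2}{p(1-p)^2}<\kappa l^3.\tag{5}$$

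Theorem B.9 of [1] asserts convergence to a unique equilibrium when (5) holds with $p\le(2\|v\|_1^3+1)^{-1}$. For $Q>1/2$, the filter norm is $\|v\|_1=\coth\big(\pi/(2\sqrt{4Q^2-1})\big)$. This threshold is asymptotic to $\pi^3/(128\,Q^3)$.

**Corollary 4.5** *Let $Q\ge24$ and $n\ge3$, and let $\sigma\ge0$ be small enough. There is a sinusoidal input satisfying (5) with $p=81/Q^3$ for which almost every solution starting in $E_{4\eta}$ is bounded and does not converge.*

*Proof* For $\sigma=0$, apply Theorem 4.4 with $m=2$ and $R=4\eta$. Then

$$u_m^2=8\kappa\eta(9\eta^2+\omega^2)<80\,\kappa l^3/Q^3 .$$

Since $81(1-p)^2>80$ for $Q\ge24$, condition (5) holds. For small $\sigma>0$, take the root $R>4\eta$ of $g(R)=4\kappa\eta$ that is close to $4\eta$. The strict inequality (5) persists. □

For large $Q$, the threshold of [1] therefore cannot be multiplied by $335$.

*Remark 4.1* For $\sigma=0$, Theorem 3.2 shows that the solutions of Corollary 4.5 cannot stay in $E_{pl}$. The invariance of that set, claimed in the proof of Theorem B.6 of [1], thus fails for resonant inputs. The formula (1) is unaffected.

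## 5 Discussion

In this model, a hierarchy of depth two or more cannot be an equilibrium. For $1\ll m\ll Q$, without noise and with one stimulated neuron, each of its $m$ layers costs asymptotically $\sqrt{\beta l}$ in connectivity norm.

- Part 1 of Theorem 3.1 uses only that $W$ commutes with $C(W)$. Replacing the weight decay by any other scalar function of $W$ cannot give a deeper equilibrium.
- Correlated noise and identical resonant neurons offer two different routes to recruitment. The second needs no spatial structure in the noise, but it requires $Q>1$ at equilibrium.
- The equilibrium expansion cannot see the hierarchies of Section 4. In Theorem 4.3, a stable input-output function coexists with permanent motion of the weights.

Several questions remain open. We have not proved stability of the particular waves of Theorem 4.1. A factor of two separates Theorem 4.4 from the optimal strength. We do not know the sharp constant when $R$ is comparable to $l$, or in the presence of noise. Finally, our layers are population modes, and localizing them on separate neurons would require a rule that breaks the rotational symmetry.

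## Appendix A: Proofs of Sections 2 and 3

### A.1 Proof of Lemma 2.1

Fix a subspace $\mathcal K\supset U$. If $W$ leaves it invariant, all the $z_j$ lie in its complexification. Then $C(W)$ preserves $\mathcal K$ and vanishes on $\mathcal K^\perp$. The vector field is thus tangent to the linear space of such matrices, and uniqueness in both time directions gives the first assertion.

Since $C\ge0$, the smallest eigenvalue $y$ of $W$ satisfies $\dot y\ge-g(y)$ almost everywhere. As $g<0$ on $[0,w_-)$, we get $\liminf y\ge w_-$. Compactness and invariance of the limit set are standard. □

### A.2 Proof of Theorem 3.1

By (2), every hidden vector $f$ satisfies

$$f\cdot Wz_j=\zeta_j\,f\cdot z_j.\tag{6}$$

Put $\pi_j=|f\cdot z_j|^2$. If $f\perp U+WU$, then (6) applies to both $f$ and $Wf$. Hence

$$f^{\mathsf T}WCWf=\sum_j|\zeta_j|^2\pi_j,\qquad f^{\mathsf T}W^2Cf=\sum_j\operatorname{Re}(\zeta_j^2)\,\pi_j .$$

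The difference is $2\sum_j\omega_j^2\pi_j$. Since $CW-WC=\dot WW-W\dot W$, this proves (4).

At an equilibrium, $C=g(W)$ commutes with $W$. The range of $C$ is spanned by the real and imaginary parts of the $z_j$, so it lies in $\mathcal K(W)$. It is also $W$-invariant, so it contains the real and imaginary parts of $u_j=(\zeta_j-W)z_j$. Thus $\operatorname{Ran}C=\mathcal K(W)$.

**1. Depth at most one.** Let $f\perp U+WU$. By (4), $\pi_j=0$ whenever $\omega_j\ne0$. At zero frequency $\zeta_j=l$, so (6) gives $f^{\mathsf T}(l-W)Cf=0$. The matrix $l-W$ is positive definite and commutes with $C\ge0$, so $Cf=0$. Hence $f\perp\mathcal K(W)$.

**2. The threshold.** Suppose that $f\in\mathcal K(W)$ is hidden and nonzero. On $\mathcal K(W)$ we have $g(W)>0$, so the eigenvalues of $W$ there lie in $(w_-,w_+)$. Using commutation and (6),

$$0>f^{\mathsf T}(W-w_-)C(W-w_+)f=\sum_j\pi_j\big[(\lambda_j-w_-)(\lambda_j-w_+)+\omega_j^2\big],$$

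where $\lambda_j=\operatorname{Re}\zeta_j$. If $\beta=\infty$, then $\lambda_j=l$ and every bracket is nonnegative, a contradiction. Otherwise, with $s=\omega_j^2/\beta$, the bracket equals

$$s^2-(l-\beta)s+\frac{\sigma^2}{2\kappa}.$$

It is negative for some $s\ge0$ exactly when $l-\beta>\sigma\sqrt{2/\kappa}$.

**3. The converse.** Choose $\omega>0$ making the bracket negative, and write $\zeta=\lambda+i\omega$. Move the pair $(w_-,w_+)$ linearly to $(l/2,l/2)$. The intermediate value theorem gives $w_-<w_1<w_2<w_+$ with

$$(\lambda-w_1)(\lambda-w_2)+\omega^2=0.$$

Take $W=\operatorname{diag}(w_1,w_2)$ and $u=\sqrt2\cos(\omega t)\,b$, where $b_i^2=g(w_i)|\zeta-w_i|^2$. Then $C_{ii}=g(w_i)$ and $C_{12}=0$, so $W$ is an equilibrium. It has depth one because $b$ is not an eigenvector. A rotation places $b$ on the first neuron. □

### A.3 Proof of Theorem 3.2

We may assume $m\ge1$, and we work with a solution contained in the limit set. Put $X=W-w_-$ and $r=R-w_-$. By Lemma 2.1 and (3),

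$$0\le X\le r,\qquad \kappa\theta X\le g(W)\le\kappa X.\tag{7}$$

Split matrices into blocks along $U\oplus U^\perp$. For $\varepsilon>0$, define

$$B=X_{22}+\varepsilon,\qquad M=(I,\,-X_{12}B^{-1}),\qquad S=X_{11}-X_{12}B^{-1}X_{21}.$$

Direct computation gives $0\le MXM^{\mathsf T}\le S\le r$ and $\dot S=M\dot WM^{\mathsf T}$.

**1. An inequality for each frequency.** Write a Fourier mode as $z=(x,y)$, with $\zeta=\lambda+i\omega$, and let $h=y^*B^{-1}y$. We claim that

$$|x|^2+|Mz|^2\ge2ch.\tag{8}$$

The hidden part of (2) is $(\zeta-W_{22})y=X_{21}x$. If $x=0$, then $y=0$ and there is nothing to prove. Otherwise,

$$x^*Mz=|x|^2-y^*(\bar\zeta-W_{22})B^{-1}y=|x|^2-(\delta-i\omega)h .$$

Here $\delta=\lambda-\bar w$, and $\bar w\le R$ is a weighted mean of the eigenvalues of $W_{22}$. The Cauchy–Schwarz and arithmetic-geometric mean inequalities give

$$|x|^2\big(|x|^2+|Mz|^2\big)\ge2|x|^4-2\delta h|x|^2+(\delta^2+\omega^2)h^2\ge2h|x|^2\Big(\sqrt{2\delta^2+2\omega^2}-\delta\Big).$$

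Now $\omega^2=\beta(l-\bar w-\delta)\ge(c+\beta)^2-\beta\delta$. Therefore

$$2\delta^2+2\omega^2-(\delta+c)^2\ge(\delta-c-\beta)^2+(c+\beta)^2-c^2\ge0,$$

which proves (8).

**2. A bounded functional.** Let

$$\Psi=\operatorname{tr}X_{11}+\operatorname{tr}S-2c\log\det B.$$

By (8), the contribution of $C(W)$ to $\dot\Psi$ is nonnegative. Bounding the contribution of $-g(W)$ with (7), we get

$$\dot\Psi\ge-2\kappa dr+2\kappa\theta c\,\operatorname{tr}(B^{-1}X_{22}).\tag{9}$$

**3. Counting dimensions.** Let $P$ be the orthogonal projector onto $U^\perp$. Since $\mathcal K=U+X\mathcal K$ and $X\ge0$,

$$P\mathcal K\subset\operatorname{Ran}(PX)\subset\operatorname{Ran}(PX^{1/2})=\operatorname{Ran}(PXP).$$

Thus $\operatorname{rank}X_{22}\ge N(W)\ge m$ on the limit set. By compactness, the $m$th largest eigenvalue of $X_{22}$ is at least some $\nu>0$ there. The trace in (9) is then at least $m\nu/(\nu+\varepsilon)$. Since $\Psi$ is bounded, we must have

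$$\theta c\,\frac{m\nu}{\nu+\varepsilon}\le dr.$$

Letting $\varepsilon\to0$ concludes the proof. □

## Appendix B: Proofs of Section 4

For $u=\sqrt2\,\alpha\cos(\omega t)e$, formula (2) reads $C=\operatorname{Re}zz^*$ with $z=\alpha(\zeta-W)^{-1}e$. Equation (1) is equivariant under conjugation by orthogonal matrices fixing $e$. Hence, if its right-hand side at $W_*$ equals $[\Omega,W_*]$ with $\Omega$ skew and $\Omega e=0$, then $e^{t\Omega}W_*e^{-t\Omega}$ is a solution. By Theorem 3.1, this solution is non-constant when the depth is at least two.

### B.1 Proof of Theorem 4.1

Take $n=m+1$; further neurons can be given zero weights. Choose $\omega>0$ with $l-\omega^2/\beta=m^{1/4}\omega$, so that $\omega<\sqrt{\beta l}$. We measure $W$ and $\zeta$ in units of $\omega$. Then $\zeta=\lambda+i$ with $\lambda^4=m$. Set

$$T=(m+1)\lambda+3\lambda^3,\qquad s(y)=|1-\zeta y|^2,\qquad \tau(y)=2(T-\lambda)-2(T\lambda-|\zeta|^2)y,$$

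and note that

$$T\lambda-(m+1)|\zeta|^2=2m-1>0.\tag{10}$$

**1. An electrostatic problem.** We use the method of Stieltjes [11, Section 6.7]; the polynomial that appears is of Romanovski type [12]. Consider

$$\sum_{j<k}\log|y_j-y_k|+\sum_{j=1}^m\int_0^{y_j}\frac{\tau}{2s},\qquad y\in\mathbb R^m.$$

Each integral equals $-(T\lambda/|\zeta|^2-1)\log(1+|y_j|)+O(1)$, and the coefficient $T\lambda/|\zeta|^2-1$ exceeds $m$ by (10). Since $|y_j-y_k|\le(1+|y_j|)(1+|y_k|)$, the function tends to $-\infty$ at infinity. It therefore has a maximum at distinct points, where

$$\sum_{k\ne j}\frac1{y_j-y_k}=-\frac{\tau(y_j)}{2s(y_j)}.\tag{11}$$

Let $\phi=\prod_j(y-y_j)$. The polynomial $s\phi''+\tau\phi'$ has degree at most $m$ and vanishes at every $y_j$. Comparing leading coefficients,

$$s\phi''+\tau\phi'+q\phi=0,\qquad q=m\big(2T\lambda-(m+1)|\zeta|^2\big).$$

**2. Location of the zeros.** Put $G=\phi'/\phi$ and $F=2sG+\tau$. Since $G'<0$,

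$$F^2=\tau^2-4sq-4s^2G'>\tau^2-4sq=4(A_2y^2-2A_1y+A_0),$$

where

$$A_2=(2m-1)^2-(m+\sqrt m)^2,\qquad A_0=m^2+8m^{3/2}+m,\qquad A_1=\lambda(A_0-m-3\sqrt m).$$

For $m\ge3$ we have $A_2\ge0$ and $0<A_1<\lambda A_0$. So $F$ has no zero on $(-\infty,1/(2\lambda)]$.

By (10), $F\to+\infty$ as $y\to-\infty$. Also $F\to-\infty$ as $y$ increases to $\min_jy_j$, so $F$ has a zero to the left of $\min_jy_j$. It follows that $\min_jy_j>1/(2\lambda)$ and that $F(0)>0$. Define

$$w_j=1/y_j\in(0,2\lambda),\qquad a=T-\sum_jw_j .$$

Since $F(0)=2(a-\lambda)$, we have $a>0$.

Let $\rho_j=\operatorname{Re}(\zeta-w_j)^{-1}$. The identity $y\tau/2+(\lambda y-1)(Ty-1)=s$ turns (11) into

$$\sum_{k\ne j}w_k\Big(\frac1{w_j-w_k}+\rho_j\Big)+a\rho_j=1.\tag{12}$$

**3. The wave.** Index the stimulated neuron by $0$, and put

$$W_*=\begin{pmatrix}a&\gamma^{\mathsf T}\\ \gamma&\operatorname{diag}(w_j)\end{pmatrix},\qquad\gamma_j=|\zeta-w_j|\sqrt{w_j/a}.$$

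The $w_j$ are distinct and the $\gamma_j$ are nonzero, so the depth is $m$. Define

$$\xi_0=\sqrt a,\qquad \xi_j=\frac{\sqrt a\,\gamma_j}{\zeta-w_j}.$$

Then $(\zeta-W_*)\xi$ is a nonzero multiple of $e$. We can therefore choose $\alpha$ so that $C(W_*)=\kappa\operatorname{Re}\xi\xi^*$, in our units.

For distinct $j,k\ge1$, let $\Omega_{jk}=\operatorname{Re}(\xi_j\bar\xi_k)/(w_k-w_j)$, and let all other entries vanish. We check that

$$\operatorname{Re}\xi\xi^*-W_*=[\Omega,W_*].$$

The diagonal entries agree because $|\xi_0|^2=a$ and $|\xi_j|^2=w_j$. The hidden off-diagonal entries agree by the definition of $\Omega$. Finally,

$$\Omega_{jk}\gamma_k=-\gamma_jw_k\Big(\frac1{w_j-w_k}+\rho_j\Big),\qquad \operatorname{Re}(\xi_j\bar\xi_0)-\gamma_j=\gamma_j(a\rho_j-1),$$

so the $(j,0)$ entry is exactly (12). We obtain a rotating wave with generator $\kappa\Omega$.

**4. Its norm.** Put $x_j=w_j-\lambda$. Multiplying (12) by $1+x_j^2$ gives

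$$\sum_{k\ne j}w_k\frac{1+x_jx_k}{x_j-x_k}=ax_j+x_j^2+1.$$

Summed over $j$, the left side equals $-\sum_{j<k}(1+x_jx_k)$. Completing the square, and using $a+\sum_jx_j=\lambda+3\lambda^3$, yields

$$a^2=m^2+(\lambda+3\lambda^3)^2+\sum_j|\zeta-w_j|^2.\tag{13}$$

The Schur complement $a-\sum_j\gamma_j^2/w_j=a-a^{-1}\sum_j|\zeta-w_j|^2$ is therefore positive, and $W_*>0$.

Since $|\zeta-w_j|^2<\lambda^2+1$, equation (13) gives $m<a\le m+5\sqrt m$. Also $|\gamma|^2\le2\lambda(\lambda^2+1)\le4m$. Hence

$$\|W_*\|\le\max(a,2\lambda)+|\gamma|\le m+7\sqrt m .$$

Restoring the unit $\omega<\sqrt{\beta l}$ completes the proof. □

### B.2 Proof of Theorem 4.3

A matrix of depth $n-1$ has simple eigenvalues $w_i$. Its unit eigenvectors $f_i$ have weights $p_i=(e\cdot f_i)^2>0$, with $\sum_ip_i=1$. The pair $(w,p)$ determines the matrix up to orthogonal conjugation fixing $e$.

For $u=\sqrt2\sum_k\alpha_k\cos(\omega_kt)e$ with distinct positive frequencies, first-order perturbation theory gives the closed system

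$$\dot w_i=-g(w_i)+p_ic_{ii},\qquad \dot p_i=2p_i\sum_{j\ne i}\frac{p_jc_{ij}}{w_i-w_j},\qquad c_{ij}=\operatorname{Re}\sum_k\frac{\alpha_k^2}{(\zeta_k-w_i)(\bar\zeta_k-w_j)}.$$

At an equilibrium of this system, $\dot W$ is tangent to the conjugacy class, so the class consists of rotating waves. It suffices to find an asymptotically stable equilibrium near the data $(\lambda_i,\pi_i)$ of $W_0$.

After a small perturbation of $W_0$, we may assume that the numbers $\nu_i=\sqrt{l-\lambda_i}$ are rational. Put $\delta=\sqrt\beta$ and $\omega_i=\delta\nu_i$. The input is then periodic, and $\zeta_i=\lambda_i+i\omega_i$. Set $\alpha_i^2=A_i\omega_i^2$ and $w_i=\lambda_i+\omega_ix_i$. The system becomes

$$\delta\nu_i\dot x_i=-g(\lambda_i)+\frac{A_ip_i}{1+x_i^2}+O(\delta),\qquad \delta^{-1}\dot p_i=2\sum_{j\ne i}\frac{p_ip_j(\Phi_i-\Phi_j)}{(\lambda_i-\lambda_j)^2}+O(\delta),$$

where $\Phi_i=-A_i\nu_ix_i/(1+x_i^2)$. Both right-hand sides are smooth up to $\delta=0$.

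Choose $\chi>0$ so small that $x_i^0=\chi\pi_i/(\nu_ig(\lambda_i))$ lies in $(0,1)$ for all $i$. Let $A_i=g(\lambda_i)(1+(x_i^0)^2)/\pi_i$. Then all $\Phi_i$ equal $-\chi$ at $x^0$, and both right-hand sides vanish at $(x^0,\pi)$ when $\delta=0$.

At this point the $x$-block of the Jacobian is diagonal and negative. Solving the first equation gives $x_i$ as an increasing function of $p_i$, and $\Phi_i$ decreases with $x_i$ on $(0,1)$. The Schur complement is therefore $-\mathcal LD$, acting on vectors of zero sum. Here $D$ is positive diagonal, and $\mathcal L$ is the graph Laplacian with weights $2\pi_i\pi_j/(\lambda_i-\lambda_j)^2$. The form $v^{\mathsf T}Dv$ is a strict Lyapunov function for this matrix, because a zero-sum vector $v$ with $Dv$ constant must vanish.

The implicit function theorem now gives an equilibrium within $O(\delta)$ of $(x^0,\pi)$. By the standard splitting of two-time-scale spectra [13, Chapter 2], its eigenvalues, after rescaling, converge to those of the two stable blocks. It is thus asymptotically stable for small $\delta$. □

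### B.3 Proof of Theorem 4.4

By (3), $R-w_-\ge g(R)/\kappa\ge2\eta$. Hence $\lambda<l$ and $0<\omega<\eta$. Moreover $|\zeta-w|\le|\zeta-R|$ on $[w_-,R]$, so

$$|z|^2\ge g(R)\quad\text{whenever }w_-\le W\le R.\tag{14}$$

Let $W\in E_R$ and let $f$ be a unit vector. If $Wf=Rf$, then $f^{\mathsf T}\dot Wf\le-g(R)+\alpha^2/|\zeta-R|^2=0$. If $Wf=0$, then $f^{\mathsf T}\dot Wf\ge0$. These are the tangency conditions for the closed convex set $E_R$, which is therefore forward invariant.

**1. A growth formula.** Define

$$h_k(W)=\min\{|\pi(W)e|:\pi\text{ monic of degree }k\}.$$

Moving each root of $\pi$ to its nearest point in $[0,R]$ does not increase this norm. So $h_k$ is a minimum over a compact family, and is continuous on $E_R$. Also $h_k>0$ exactly when $N\ge k$. In that case the minimizer $\pi$ is unique, has its roots in $[0,R]$, and depends smoothly on $W$.

Put $\varphi=\pi(W)e/h_k$. We claim that, for $k\ge1$,

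$$\frac{\dot h_k}{h_k}\ge-\kappa k+|z|^2\operatorname{Re}\big(\varphi^{\mathsf T}(\zeta-W)^{-1}\varphi\big)+\frac{\operatorname{Re}(\varphi\cdot z)\operatorname{Im}(\varphi\cdot z)}{\omega}.\tag{15}$$

Let $\mu$ be the spectral measure of $W$ at $e$. The polynomial $\pi$ is orthogonal in $L^2(\mu)$ to all polynomials of lower degree. Consequently, for $\deg q\le k$ and $s$ outside the spectrum,

$$\int\frac{\pi(x)q(x)}{s-x}\,d\mu=q(s)\int\frac{\pi(x)}{s-x}\,d\mu.\tag{16}$$

Orthogonality also lets us hold $\pi$ fixed when computing $h_k\dot h_k=\pi(W)e\cdot\frac d{dt}(\pi(W)e)$. We treat the three terms of $\dot W$ separately.

The decay contributes $-\kappa\int x\pi\pi'\,d\mu=-\kappa kh_k^2$.

By (16), the noise contributes

$$\frac{\sigma^2}2\int\frac{\pi\pi'}{l-x}\,d\mu=\frac{\sigma^2}2\,\frac{\pi'(l)}{\pi(l)}\int\frac{\pi^2}{l-x}\,d\mu\ge0 .$$

For the correlation term, write $\pi[x,y]$ for the divided difference of $\pi$, and let $I=\int\pi(x)(\zeta-x)^{-1}d\mu$. By (16), the contribution is

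$$\alpha^2\operatorname{Re}\iint\frac{\pi(x)\,\pi[x,y]}{(\zeta-x)(\bar\zeta-y)}\,d\mu(x)\,d\mu(y)=\alpha^2\operatorname{Re}\Big(I\int\frac{\pi(\zeta)-\pi(y)}{|\zeta-y|^2}\,d\mu(y)\Big).$$

Formula (15) follows from the identities

$$\pi(\zeta)I=h_k^2\,\varphi^{\mathsf T}(\zeta-W)^{-1}\varphi,\qquad \alpha^2\!\int\!\frac{d\mu}{|\zeta-y|^2}=|z|^2,$$

$$\int\!\frac{\pi\,d\mu}{|\zeta-y|^2}=-\frac{\operatorname{Im}I}\omega,\qquad \alpha I=h_k\,\varphi\cdot z .$$

**2. A weak layer grows.** We prove by induction on $k\le m$ that there is $\delta_k>0$ such that $h_k(W(0))>0$ implies $\liminf h_k\ge\delta_k$. For $k=0$, we have $h_0=1$. Assume the statement for $k-1$. We follow the usual scheme of persistence theory [14, 15].

Let $P(W)$ be the orthogonal projector onto $\{e,\dots,W^{k-1}e\}^\perp$. It is continuous where $h_{k-1}>0$. Let $\Gamma_\varepsilon$ be the set of points whose orbit, for all real times, stays in

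$$\{w_-\le W\le R,\ \ h_{k-1}\ge\delta_{k-1},\ \ h_k\le\varepsilon\}.$$

These compact sets decrease to $\Gamma_0$ as $\varepsilon\downarrow0$.

On $\Gamma_0$, the range of $P$ is $\mathcal K(W)^\perp$. By Lemma 2.1 and (7), the restriction of $W-w_-$ to that space decays at rate at least $\kappa\theta$. It is bounded for all negative times, so it vanishes. By compactness, $\|(W-w_-)P\|$ is therefore uniformly small on $\Gamma_\varepsilon$ when $\varepsilon$ is small.

Suppose that a solution has $0<h_k\le\varepsilon$ for all $t\ge0$. Its limit set lies in $\Gamma_\varepsilon$. Since $\varphi\in\operatorname{Ran}P$, for large $t$ we have

$$(\zeta-W)^{-1}\varphi=\frac{\varphi}{\eta+i\omega}+o(1),\qquad \varphi\cdot z=\alpha\, e^{\mathsf T}(\zeta-W)^{-1}\varphi=o(1).$$

Here $o(1)$ tends to zero with $\varepsilon$, and the second estimate uses $\varphi\perp e$. By (14) and (15),

$$\liminf_{t\to\infty}\frac{\dot h_k}{h_k}\ge-\kappa m+\frac{g(R)\,\eta}{\eta^2+\omega^2}-o(1)\ge\kappa m\,\frac{\eta^2-\omega^2}{\eta^2+\omega^2}-o(1).$$

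For small $\varepsilon$ this is positive, which contradicts $h_k\le\varepsilon$. Fix such an $\varepsilon$. Every solution with $h_k>0$ then exceeds $\varepsilon$ at some time.

**3. A uniform bound.** The set $K=\{W\in E_R:h_k=\varepsilon\}$ is compact. If it is empty, take $\delta_k=\varepsilon$. Otherwise, by continuous dependence, there is $t_*$ such that every solution starting in $K$ reaches $h_k>\varepsilon$ by time $t_*$.

Let $\delta_k$ be the minimum of $h_k$ along these solutions on $[0,t_*]$. It is positive by Lemma 2.1 and compactness. Once a solution has exceeded $\varepsilon$, each later excursion below $\varepsilon$ starts in $K$ and lasts at most $t_*$. Hence $\liminf h_k\ge\delta_k$, which completes the induction.

All the limit sets considered thus lie in the compact set $\{W\in E_R:h_m\ge\delta_m\}$, on which $N\ge m$. If $m\ge2$, this set contains no equilibrium by Theorem 3.1. So $\|\dot W\|$ has a positive minimum on it. □
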